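\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\St}{\mathcal{S}}
\newcommand{\AND}{\mathbin{\&}}

\title{\bf\Large Deciding Stability in Many-to-One Matching with Responsive Couples and Setwise Blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study markets in which couples and hospitals have responsive preferences, and a hospital may replace two doctors by a couple that it prefers as a set. Khare, Roy and Storcken showed that such a market may have no stable matching. We determine when it has one. The only justified envy that stability permits is between spouses, and we call a stable matching fair if it has none. First, we show that the fair stable matchings, if there are any, form a semilattice. A variant of deferred acceptance finds the doctor-optimal one, or proves that there is none, in polynomial time. Next, suppose that individual rankings are known, but preferences over pairs and sets are known only in part. Then every responsive extension has a fair stable matching if and only if one fair matching is stable at all of them, and this too can be tested in polynomial time. Finally, existence without fairness is decided by $2^k$ runs of the algorithm, where $k$ counts certain doctor--hospital pairs at which envy between spouses might arise. The results are sharp even for additive preferences and capacities of two: every finite semilattice occurs, existence without fairness is NP-complete, and the base $2$ is optimal under the Strong Exponential Time Hypothesis.
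\end{abstract}

\section{Introduction}

\subsection{Background of the problem}
Without couples, the deferred acceptance algorithm of Gale and Shapley \cite{GS} finds a stable matching that is best for all doctors. With couples, a stable matching need not exist (Roth \cite{Roth}), deciding whether one exists is NP-complete (Ronn \cite{Ronn}), and stable matchings may differ in size (Aldershof and Carducci \cite{AC}). Klaus and Klijn \cite{KK} recovered existence for \emph{responsive} couples, who gain whenever one spouse gets a better job. In their model each position is filled separately.

Khare, Roy and Storcken \cite{KRS} observed that this last feature matters. A hospital with several positions may give up two average doctors for an excellent doctor and her weak spouse. Once such \emph{setwise} blocks are allowed, existence can fail although both sides are responsive. They proposed one condition on couples, extreme-altruism, and one on hospitals, aversion to couple diversity. Each is designed to make deferred acceptance stable whatever the preferences of the other side are.

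\subsection{Motivation of the problem}
Both conditions work by forbidding one side to make the trade-off on which a setwise block rests. They leave open what happens when both sides are willing to make it. A clearinghouse then needs to know whether its particular market has a stable matching, and how to find one. Finding one whenever it exists is a stated aim of \cite{KRS}. However, the algorithm analyzed there is deferred acceptance, which can miss a stable matching outside the two domains (Example~\ref{ex1}). Nor can the question be avoided by small changes of capacities, as it can in the model of Nguyen and Vohra \cite{NV} (see Section~\ref{sec:concl}).

A second question arises because individual rankings have many responsive extensions to pairs of jobs and sets of doctors. A clearinghouse seldom knows which extension is the true one. It would like to know whether the information it has already guarantees a stable matching.

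\subsection{Contribution of the paper}
We answer both questions for arbitrary responsive preferences and capacities. The answers turn on one feature of the blocking notion: a doctor cannot join her spouse at a hospital by displacing that spouse. A stable matching can therefore contain justified envy between spouses, though no other justified envy. We call it \emph{fair} if it contains none. Thus the fair stable matchings are those that are stable both in the sense of \cite{KRS} and in the sense of Gale and Shapley.

First, the fair stable matchings are closed under giving each doctor the better of her two positions. Hence there is a doctor-optimal one whenever there is any. We find it, or prove that none exists, by a variant of deferred acceptance that runs in polynomial time (Theorem~\ref{thm:main}). Envy between spouses can occur only at certain easily recognized \emph{close} pairs of a doctor and a hospital. If there are $k$ close pairs, then the set of all stable matchings is a union of at most $2^k$ semilattices, and $2^k$ runs of the algorithm decide whether it is empty.

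Second, fix the individual rankings and any partial information about preferences over pairs and sets. If every extension has some fair stable matching, then a single matching works for all extensions, and it can be found in polynomial time (Theorem~\ref{thm:ext}). Nothing similar holds for uncertainty about the rankings themselves. In a marriage market with ties, every way of breaking the ties admits a stable matching, but no matching need be stable for all of them (Irving \cite{Irving}).

Third, these results are sharp when all capacities are two (Theorem~\ref{thm:sharp}). With additive preferences, every finite semilattice occurs, existence without fairness is NP-complete, and $2^k$ cannot be improved to $(2-\varepsilon)^k$ under the Strong Exponential Time Hypothesis. Without fairness, the question about extensions is $\Pi_2^p$-complete.

The closest algorithmic results that we know concern other blocking notions. McDermid and Manlove \cite{MM} decide in linear time whether some Gale--Shapley stable matching respects the couples' joint lists, when these are consistent with the individual lists. Cs\'aji, Manlove, McBride and Trimble \cite{CMMT} study sub-responsive and sub-complete couples, who may refuse to leave one spouse unemployed. They prove NP-hardness, and give a polynomial algorithm when spouses apply to disjoint sets of hospitals or share one hospital in special ways. In those models a full hospital does not accept a loss on one position for a gain on another. Our polynomial algorithm allows all such trade-offs and any overlap between spouses' lists.

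Two methods are borrowed. Searching a semilattice by advancing a coordinate that must change is the method of Chase and Garg \cite{CG}, which Garg \cite{Garg} applied to stable marriage with side constraints. What is new here is that setwise blocks by couples always reveal such a coordinate (Lemma~\ref{lem:pivot}). Our realization of semilattices prunes a distributive lattice by implications. En and Faenza \cite{EF} used this idea to realize all finite lattices with path-independent choice functions, extending a theorem of Blair \cite{Blair}.

\subsection{Organization of the paper}
Section~\ref{sec:frame} contains the model, the algorithm and the lemmas behind it. Section~\ref{sec:ex} gives two examples. Section~\ref{sec:main} treats a given profile, and Section~\ref{sec:ext} treats partly known preferences. Section~\ref{sec:sharp} proves sharpness, and Section~\ref{sec:concl} concludes.

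\section{The framework}\label{sec:frame}
We use the model of \cite{KRS}. There is a finite set $H$ of hospitals, with capacities $\kappa_h\ge1$, and a finite set $D$ of doctors. The set $C$ of couples consists of disjoint pairs of doctors, and the remaining doctors are single. We write a couple as $c=\{f,m\}$, where the two letters play symmetric roles. The symbol $\lambda\notin H$ stands for unemployment.

\subsection{Matching}
An \emph{assignment} is a map $\mu:D\to H\cup\{\lambda\}$. We write $\mu(h)=\{d:\mu(d)=h\}$ and $\mu(c)=(\mu(f),\mu(m))$. An assignment is a \emph{matching} if $|\mu(h)|\le\kappa_h$ for all $h\in H$. A hospital is \emph{full} if equality holds, and has a \emph{vacancy} otherwise.

\subsection{Preferences}
All preferences are linear orders. We write $P_i$ for the strict and $R_i$ for the weak preference of $i$.

Each doctor $d$ has a preference $P_d$ on $H\cup\{\lambda\}$. Each hospital $h$ has a set $D_h$ of acceptable doctors, which it ranks strictly. These data are the \emph{individual rankings}. The \emph{last} member of a nonempty subset of $D_h$ is the one that $h$ ranks lowest.

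A \emph{roster} of $h$ is a subset of $D_h$ with at most $\kappa_h$ members. A roster \emph{dominates} another if it can be obtained from it by adding doctors and by replacing doctors with higher-ranked ones. For a couple $\{f,m\}$, the pair $(a,b)$ \emph{dominates} $(a',b')$ if $aR_fa'$ and $bR_mb'$. A preference $P_h$ on rosters, or $P_c$ on $(H\cup\{\lambda\})^2$, is \emph{responsive} if it extends dominance. A \emph{profile} consists of individual rankings and of responsive preferences for all hospitals and couples.

A preference is \emph{additive} if a hospital compares sums of positive values of doctors, or a couple compares sums of the spouses' utilities. In our numerical constructions, ties are removed by an arbitrarily small perturbation. The definition of responsiveness in \cite{KRS} also requires that adding the same doctor to two rosters preserves their order. Our positive results do not need this. Additive preferences satisfy it, so our negative results apply to that model as well.

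From now on all assignments are \emph{individually rational}: $\mu(d)=h\in H$ only if $d\in D_h$ and $hP_d\lambda$. Any other matching is unstable in \cite{KRS}, since a hospital would dismiss a doctor or a doctor would resign.

We write $\nu\succeq\mu$ if $\nu(d)R_d\mu(d)$ for all $d$. By responsiveness, this implies $\nu(c)R_c\mu(c)$ for all $c$. The assignment $\mu\vee\mu'$ gives each doctor the better of her two positions.

In statements about running time, the individual rankings are listed, and comparing two rosters or two pairs counts as one step.

\subsection{Stability}
A hospital $h$ \emph{welcomes} a set $T$ of doctors at a matching $\mu$ if some roster $Y$ with $T\subseteq Y\subseteq\mu(h)\cup T$ satisfies $YP_h\mu(h)$. By convention, $\lambda$ welcomes everyone.

Whether $h$ welcomes $T$ depends on $\mu$ only through $\mu(h)$. It requires that $T$ be a roster, and then one comparison decides it. Indeed, the \emph{best roster for $T$} consists of $T$ and as many of the highest-ranked members of $\mu(h)\setminus T$ as fit, and it dominates every other choice of $Y$. In particular, for $d\in D_h\setminus\mu(h)$, the hospital welcomes $\{d\}$ exactly when it has a vacancy or $d$ outranks its last member.

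\begin{definition}
A matching $\mu$ is \emph{stable} if it has no block of the following kinds.
\begin{enumerate}[(i)]
\item A \emph{single block} $(h,s)$: $s$ is single, $hP_s\mu(s)$, and $h$ welcomes $\{s\}$.
\item A \emph{split block} $((a,b),c)$, with $a\ne b$ in $H\cup\{\lambda\}$: $(a,b)P_c\mu(c)$, either $a=\mu(f)$ or $a$ welcomes $\{f\}$, and either $b=\mu(m)$ or $b$ welcomes $\{m\}$.
\item A \emph{team block} $((h,h),c)$, with $h\in H$: $(h,h)P_c\mu(c)$, and $h$ welcomes $c$.
\end{enumerate}
\end{definition}

\begin{definition}
A pair $(d,h)\in D\times H$ is a \emph{claim} at $\mu$ if $hP_d\mu(d)$ and $h$ welcomes $\{d\}$. A matching without claims is \emph{fair}.
\end{definition}

So fairness is Gale--Shapley stability with respect to the individual rankings.

\begin{remark}\label{rem}
When a couple blocks, responsiveness implies that some spouse strictly prefers her new position. In a split block, she has a claim on it. A single block is itself a claim. Hence a fair matching can have only team blocks.
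\end{remark}

We now identify the claims that can survive in a stable matching.

\begin{definition}
A pair $(d,h)\in D\times H$ is \emph{close} if $d$ has a spouse $d'$, both belong to $D_h$ and prefer $h$ to $\lambda$, the hospital ranks $d$ above $d'$, and no doctor whom it ranks between them has $h$ as first choice. We denote the number of close pairs by $k$.
\end{definition}

\begin{lemma}\label{lem:close}
Let $(d,h)$ be a claim at a stable matching $\mu$. Then $(d,h)$ is close, $h$ is full, and the spouse of $d$ is the last member of $\mu(h)$.
\end{lemma}

\begin{proof}
If $d$ has no spouse in $\mu(h)$, then moving $d$ alone to $h$ is a single block or a split block. So $d$ has a spouse $d'\in\mu(h)$, and the couple prefers $(h,h)$ to its position. As there is no team block, $h$ is full and $d$ outranks no member of $\mu(h)$ other than $d'$. Since $(d,h)$ is a claim, $d$ outranks $d'$, and $d'$ is last.

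Suppose that a doctor $e$ ranked between $d$ and $d'$ has $h$ as first choice. Then $e\notin\mu(h)$, and $(e,h)$ is a claim. By the first paragraph, $e$ is also married to the last member $d'$, which is impossible.
\end{proof}

\subsection{Algorithm}
Let $K$ be a set of close pairs, to be thought of as the claims that we tolerate. An assignment $\mu$ \emph{avoids} $K$ if $\mu(d)\ne h$ for all $(d,h)\in K$. Let $\St_K$ be the set of stable matchings $\mu$ that avoid $K$ and satisfy two conditions:
\begin{enumerate}[(S1)]
\item every claim at $\mu$ belongs to $K$;
\item for every $(d,h)\in K$, the spouse of $d$ is the last member of $\mu(h)$.
\end{enumerate}
Thus $\St_\emptyset$ is the set of fair stable matchings.

The next lemma is a version of classical facts about college admissions; see \cite[Chapter 5]{RS}.

\begin{lemma}\label{lem:comp}
Let $\mu$ be a matching whose claims all belong to $K$. Let $\nu\succeq\mu$ be an assignment that avoids $K$, and let $h\in H$.
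\begin{enumerate}[(i)]
\item If $d\in\nu(h)\setminus\mu(h)$, then $h$ is full at $\mu$, and all members of $\mu(h)$ outrank $d$.
\item If the last member of $\nu(h)$ belongs to $\mu(h)$, then $\nu(h)\subseteq\mu(h)$.
\item If $\nu$ is a matching, then $|\nu(h)|=|\mu(h)|$, and $\nu$ and $\mu$ employ the same doctors.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) we have $d\in D_h$ and $hP_d\mu(d)$. Since $\nu$ avoids $K$, the pair $(d,h)$ is not a claim at $\mu$. This gives (i), and (ii) follows from (i).

Suppose that $\nu$ is a matching. If $h$ has a vacancy at $\mu$, then $\nu(h)\subseteq\mu(h)$ by (i). So $|\nu(h)|\le|\mu(h)|$ for every hospital, full or not. On the other hand, every doctor employed at $\mu$ is employed at $\nu$, because $\nu\succeq\mu$. Summing over hospitals gives (iii).
\end{proof}

\begin{definition}
A hospital $h$ is \emph{pivotal} at a matching $\nu$ if $\mu(h)\ne\nu(h)$ for every $\mu\in\St_K$ with $\nu\succeq\mu$.
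\end{definition}

A block by a couple may involve two hospitals, and in general one cannot tell which of them has to change. The following lemma shows that here one always can.

\begin{lemma}\label{lem:pivot}
Let $\nu\notin\St_K$ be a matching that avoids $K$. Then at least one of the following cases applies, and any hospital selected by the first applicable case is pivotal.
\begin{enumerate}[(a)]
\item There is a claim $(d,h)\notin K$ at $\nu$. Select $h$.
\item For some $(d,h)\in K$, the spouse of $d$ is not the last member of $\nu(h)$. Select $h$.
\item There is a team block $((h,h),c)$. Select $h$.
\item There is a split block $((a,b),c)$, with the spouses named so that $aP_f\nu(f)$. Select $b$ if $b\in H$, and $a$ if $b=\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
If neither (a) nor (b) applies, then $\nu$ satisfies (S1) and (S2), so it is unstable. A single block would be a claim outside $K$. Hence (c) or (d) applies, by Remark~\ref{rem}.

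Suppose for contradiction that $\mu\in\St_K$, that $\nu\succeq\mu$, and that the selected hospital has the same roster in both matchings. In case (a), $(d,h)$ is a claim at $\mu$, contrary to (S1). In case (b), $\mu$ violates (S2). In case (c), $h$ welcomes $c$ at $\mu$, and $(h,h)P_c\nu(c)R_c\mu(c)$. So $\mu$ is blocked.

In case (d), $(f,a)$ is a claim at $\nu$. As (a) and (b) do not apply, $(f,a)\in K$ and $m$ is the last member of $\nu(a)$. By (S2), $m\in\mu(a)$. Lemma~\ref{lem:comp}(ii) and (iii) now give $\mu(a)=\nu(a)$, so $a$ welcomes $\{f\}$ at $\mu$. Since $b\ne a=\nu(m)$, we know that $b$ welcomes $\{m\}$ at $\nu$. It does so at $\mu$ too, because it is either $\lambda$ or the selected hospital. Finally, $(a,b)P_c\nu(c)R_c\mu(c)$. So $\mu$ is blocked.
\end{proof}

This leads to \emph{deferred acceptance with dismissals}.

\medskip
\noindent\emph{DAD}$(K)$: Each doctor $d$ starts with the list of hospitals $h$ such that $hP_d\lambda$, $d\in D_h$ and $(d,h)\notin K$. When a hospital rejects her, she deletes it from her list. In each round, let $\nu$ assign every doctor to the best hospital on her list, or to $\lambda$ if the list is empty.
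\begin{enumerate}[1.]
\item If $|\nu(h)|>\kappa_h$ for some $h$, one such hospital rejects the last member of $\nu(h)$.
\item Otherwise, if $\nu\in\St_K$, the algorithm stops and returns $\nu$.
\item Otherwise, a hospital $h$ is selected as in Lemma~\ref{lem:pivot}. If $\nu(h)=\emptyset$, the algorithm stops and \emph{fails}. If not, $h$ rejects the last member of $\nu(h)$.
\end{enumerate}
All remaining choices are arbitrary. Note that a blocking couple is not given the positions that it asks for. The hospital only opens a position, in the hope of attracting someone good enough to make it lose interest in the couple.

\section{Deferred acceptance may miss a stable matching}\label{sec:ex}
We give two examples, in which every capacity is two. Hospitals find only the listed doctors acceptable, and doctors rank unlisted hospitals below $\lambda$. In the first example, the matching that deferred acceptance misses is fair.

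\begin{example}\label{ex1}
There are hospitals $h_1,h_2$, singles $e_1,e_2,s_1,s_2$, and a couple $c=\{f,m\}$ with $(h_1,h_1)P_c(\lambda,\lambda)$. The doctors' rankings and the hospitals' values are as follows.
\[
\begin{array}{l|cccccc}
 & e_1&e_2&s_1&s_2&f&m\\ \hline
\text{ranking}&h_1,\lambda&h_2,\lambda&h_1,h_2,\lambda&h_2,h_1,\lambda&\lambda,h_1&h_1,\lambda\\
\text{value to }h_1&5&-&2&4&7&1\\
\text{value to }h_2&-&5&4&2&-&-
\end{array}
\]
There is no close pair. Deferred acceptance gives $\{e_1,s_1\}$ to $h_1$ and $\{e_2,s_2\}$ to $h_2$. The couple blocks with $h_1$, since $8>7$. In DAD$(\emptyset)$, hospital $h_1$ now rejects $s_1$, who displaces $s_2$ at $h_2$. Then $s_2$ joins $h_1$, whose roster is now worth $9$. The resulting matching is fair and stable.
\end{example}

In the second example, the only stable matching may be unfair.

\begin{example}\label{ex2}
There are hospitals $g,p,p',u$, singles $e,e',s$, and a couple $c=\{f,m\}$. Doctor $e$ wants only $g$, while $e'$ and $s$ want only $u$. The spouses' rankings are
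\[
f:\ g,\ p,\ u,\ \lambda,\qquad\qquad m:\ g,\ u,\ p',\ \lambda.
\]
Hospital $g$ ranks $e,f,m$ in this order. Hospital $p$ accepts only $f$, and $p'$ only $m$. Hospital $u$ values $f,e',s,m$ at $7,5,2,1$.

The only close pair is $(f,g)$. By Lemma~\ref{lem:close}, a stable matching gives the singles their first choices and places $c$ at $(g,p')$ or at $(p,g)$. The first of these matchings is fair, and it is blocked exactly when $(u,u)P_c(g,p')$. The second has the claim $(f,g)$, and it is blocked exactly when $(g,p')P_c(p,g)$.

Since $(p,g)$ dominates $(u,u)$, the two matchings are never both blocked. If the couple compares the positions of $f$ first, only the first is stable. If it compares the positions of $m$ first, only the second is stable.
\end{example}

\section{Conditions on a given profile for stability}\label{sec:main}
Our first theorem describes all stable matchings at an arbitrary responsive profile.

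\begin{theorem}\label{thm:main}
Fix a profile and a set $K$ of close pairs.
\begin{enumerate}[(i)]
\item DAD$(K)$ makes at most $|D||H|$ rejections and runs in polynomial time. It fails if and only if $\St_K=\emptyset$. Otherwise it returns a matching $\nu_K\in\St_K$ with $\nu_K\succeq\mu$ for all $\mu\in\St_K$.
\item If $\mu,\mu'\in\St_K$, then $\mu\vee\mu'\in\St_K$. Moreover, $\mu$ and $\mu'$ employ the same doctors and fill the same number of positions at each hospital.
\item Every stable matching belongs to $\St_{K'}$ for some set $K'$ of close pairs.
\end{enumerate}
\end{theorem}

\begin{proof}
{[Part (i)]} Every round except the last deletes one entry from one list. A round takes polynomial time, since there are $O(|D||H|+|C||H|^2)$ possible claims and blocks to test. The current assignment $\nu$ always avoids $K$.

Let $\mu\in\St_K$. We show by induction on the rounds that the algorithm does not fail, and that no hospital $h$ rejects a member of $\mu(h)$. Assume this for all earlier rounds. Then each doctor $d$ employed at $\mu$ still has $\mu(d)$ on her list, so $\nu\succeq\mu$.

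If $h$ is chosen in Step 1, then $\nu(h)\not\subseteq\mu(h)$, because $\nu(h)$ exceeds the capacity. If $h$ is selected in Step 3, then $\nu(h)\ne\mu(h)$ by Lemma~\ref{lem:pivot}, while $|\nu(h)|=|\mu(h)|$ by Lemma~\ref{lem:comp}(iii). So again $\nu(h)\not\subseteq\mu(h)$. In both cases $\nu(h)$ is nonempty, and by Lemma~\ref{lem:comp}(ii) its last member is not in $\mu(h)$. This completes the induction.

Hence, if $\St_K\ne\emptyset$, the algorithm returns a matching $\nu_K$ with $\nu_K\succeq\mu$ for all $\mu\in\St_K$. It can return only members of $\St_K$, so it fails if $\St_K=\emptyset$.

\medskip\noindent[Part (ii)] The assignment $\nu=\mu\vee\mu'$ avoids $K$ and satisfies $\nu\succeq\mu,\mu'$. If $\nu(h)\ne\emptyset$, its last member belongs to $\mu(h)$ or to $\mu'(h)$. By Lemma~\ref{lem:comp}(ii), $\nu(h)$ is contained in one of these sets. So $\nu$ is a matching. Lemma~\ref{lem:comp}(iii) gives the second assertion, and shows that each $\nu(h)$ equals $\mu(h)$ or $\mu'(h)$. Thus no hospital is pivotal at $\nu$, and Lemma~\ref{lem:pivot} gives $\nu\in\St_K$.

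\medskip\noindent[Part (iii)] By Lemma~\ref{lem:close}, we may take for $K'$ the set of claims at the matching.
\end{proof}

The following corollary is immediate.

\begin{cor}\label{cor:main}
Consider any profile.
\begin{enumerate}[(i)]
\item In polynomial time, one can find the doctor-optimal fair stable matching or establish that no fair stable matching exists.
\item A stable matching exists if and only if one of the $2^k$ runs DAD$(K)$ succeeds. In that case the outputs include a stable matching of maximum size, and all $\succeq$-maximal stable matchings.
\item If $k=0$, then every stable matching is fair, so (i) applies to all stable matchings.
\end{enumerate}
\end{cor}

For instance, $k=0$ if no two spouses both prefer the same hospital to unemployment. It is also zero if, at every hospital that accepts both spouses, some doctor ranked between them has that hospital as first choice.

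\section{Conditions on partly known preferences for stability}\label{sec:ext}
We now turn to existence at every extension of the available information.

\begin{definition}
A \emph{partial profile} $Q$ consists of individual rankings and, for each hospital or couple $i$, a reflexive partial order $Q_i$ on its rosters or pairs that contains dominance. An \emph{extension} of $Q$ is a profile with these rankings in which each $R_i$ contains $Q_i$.
\end{definition}

We read $xQ_iy$ as saying that $x$ is known to be at least as good as $y$, and count a query to $Q_i$ as one step. At one extreme $Q_i$ is dominance itself, and at the other it is a complete preference.

We need a classical fact from the dimension theory of partial orders, which goes back to Hiraguchi \cite{Hir}. We include the proof.

\begin{lemma}\label{lem:chain}
Let $Z$ be a chain in a finite partial order $\ge$. There is a linear extension that places $x$ strictly above $z$ whenever $z\in Z$ and $z\not\ge x$.
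\end{lemma}

\begin{proof}
Let $n(x)=|\{z\in Z:z\ge x\}|$. Place elements with smaller $n$ higher, and break ties by any linear extension. This extends $\ge$, since $x\ge y$ implies $n(x)\le n(y)$. If $z\in Z$ and $z\not\ge x$, then every $z'\in Z$ with $z'\ge x$ satisfies $z'>z$. Hence $n(x)<n(z)$.
\end{proof}

\begin{theorem}\label{thm:ext}
For every partial profile $Q$, exactly one of the following holds.
\begin{enumerate}[(i)]
\item Some fair matching is stable at every extension of $Q$.
\item Some extension of $Q$ has no fair stable matching.
\end{enumerate}
One can decide in polynomial time which holds. In case (i), there is a doctor-optimal such matching, and it can be found in polynomial time.
\end{theorem}

\begin{proof}
The two statements exclude each other. At a fair matching $\nu$, call $(c,h)$ a \emph{threat} if $c$ is a roster of $h$ and neither $\nu(c)Q_c(h,h)$ nor $\nu(h)Q_hY$ holds, where $Y$ is the best roster for $c$. Note that $Y$ is determined by $\nu(h)$ and the individual rankings. A team block at any extension gives a threat.

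In DAD$(\emptyset)$, only cases (a) and (c) of Lemma~\ref{lem:pivot} are ever used. Run this algorithm with threats in place of team blocks, and let it return $\nu$ when $\nu$ is fair and has no threat. The run takes polynomial time. By Remark~\ref{rem}, a returned matching is stable at every extension.

Let $\nu_1\succeq\dots\succeq\nu_t$ be the matchings at which a threat was used. They are fair, because case (a) has priority. For each couple $c$, the pairs $\nu_j(c)$ form a chain under dominance. For each hospital $h$, Lemma~\ref{lem:comp}(i) and (iii) show that $\nu_{j+1}(h)$ arises from $\nu_j(h)$ by replacing doctors with higher-ranked ones. So the rosters $\nu_j(h)$ also form a chain.

Apply Lemma~\ref{lem:chain} to each $Q_i$ and its chain. This gives an extension $P^*$ at which every threat that was used is a team block of the matching at which it was used. Our run is therefore a valid run of DAD$(\emptyset)$ at $P^*$.

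If it fails, then $P^*$ has no fair stable matching by Theorem~\ref{thm:main}, and (ii) holds. If it returns $\nu$, then (i) holds. Any other matching $\mu$ as in (i) is fair and stable at $P^*$, so $\nu\succeq\mu$.
\end{proof}

Fairness cannot be dropped from Theorem~\ref{thm:ext}. If the couple's joint preference in Example~\ref{ex2} is unknown, then every extension has a stable matching, but no matching is stable at all of them.

When only the individual rankings are known, we obtain an explicit condition that involves both sides of the market. Call a hospital $h$ \emph{exposed} at $\mu$ if, for some couple $\{f,m\}\subseteq D_h$ with the spouses in either order, $m$ prefers $h$ to $\mu(m)$, while $f\notin\mu(h)$ and $f$ outranks at least two members of $\mu(h)$.

\begin{cor}
For given individual rankings, the following statements are equivalent, and they can be tested in polynomial time.
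\begin{enumerate}[(i)]
\item Some fair matching has no exposed hospital.
\item Some matching is stable at every profile with these rankings.
\item Every profile with these rankings has a fair stable matching.
\item Every profile with these rankings and additive hospital preferences has a fair stable matching.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\mu$ be as in (i), and suppose that it is blocked at some profile. By Remark~\ref{rem}, there is a team block $((h,h),c)$ in which one spouse, say $m$, prefers $h$ to $\mu(m)$. By fairness, $h$ is full and all its members outrank $m$. Let $Y$ be the best roster for $c$. If $f\in\mu(h)$, then $Y$ replaces one member of $\mu(h)$ by $m$. If $f\notin\mu(h)$, then $Y$ replaces two members, and one of them outranks $f$ because $h$ is not exposed. In both cases $\mu(h)$ dominates $Y$, a contradiction. So (i) implies (ii).

Let $\mu$ be as in (ii), and suppose that it has a claim $(d,h)$. By Lemma~\ref{lem:close}, $d$ belongs to a couple, say $d=f$. If that couple compares the positions of $f$ first, it blocks with $(h,\lambda)$. Hence $\mu$ is fair, and (iii) follows. Clearly (iii) implies (iv).

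Assume (iv). Let each hospital give value $2^{-i}$ to its $i$th doctor, and leave the couples' joint preferences unknown. By Theorem~\ref{thm:ext}, some fair $\mu$ is stable at all extensions. Suppose that $h$ is exposed at $\mu$ through $\{f,m\}$. Then $h$ welcomes the couple, since $f$ is worth more than any two doctors she outranks. If the couple compares the positions of $m$ first, it blocks with $(h,h)$. This contradiction proves (i).

Finally, (iii) can be tested by Theorem~\ref{thm:ext}, taking each $Q_i$ to be dominance.
\end{proof}

\section{Sharpness of the results}\label{sec:sharp}
In this section we show that small additive hospitals can simulate Boolean constraints, and we deduce that the preceding results are sharp.

A \emph{system} consists of a finite set $X$ of variables, some disjoint pairs $(x,\bar x)$ of \emph{opposite} variables, and a list of \emph{rules} $x\AND y\Rightarrow z$. Here $x,y\in X$ may coincide, and $z\in X\cup\{\bot\}$. A map $\sigma:X\cup\{\bot\}\to\{0,1\}$ is \emph{admissible} if $\sigma(\bot)=0$ and opposite variables have different values. It is a \emph{solution} if, in addition, $\sigma(x)=\sigma(y)=1$ implies $\sigma(z)=1$ for every rule.

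\begin{lemma}\label{lem:sim}
Given a system with $k$ opposite pairs, one can construct in polynomial time a market with capacities of two, additive preferences and exactly $k$ close pairs, whose stable matchings $\mu_\sigma$ correspond bijectively to the solutions $\sigma$. Moreover, $\mu_\sigma\succeq\mu_\tau$ if and only if $\sigma\le\tau$ pointwise.
\end{lemma}

\begin{proof}
\emph{Construction.} Unemployment has utility $0$. Unmentioned hospitals have negative utility, and unmentioned doctors are unacceptable. Every hospital has one \emph{anchor}, a single doctor who wants only that hospital and whom it values at $5$.

Let there be $q$ rules, and put $r=6q+2$. For each $x\in X\cup\{\bot\}$, create a \emph{track} of doctors $d^x_1,\dots,d^x_r$ and hospitals $p^x_1,\dots,p^x_{r+1}$. Doctor $d^x_i$ has utility $5$ for $p^x_i$, which values her at $2$. She has utility $3$ for $p^x_{i+1}$, which values her at $4$. We then make three changes.
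\begin{enumerate}[(1)]
\item If $x\in X$ has no opposite, identify $p^x_{r+1}$ with $p^x_1$.
\item For each opposite pair $(x,\bar x)$, identify $p^x_1$ and $p^{\bar x}_1$, and call this hospital $g_x$. Make $d^x_1$ and $d^{\bar x}_1$ a couple. Raise the value of $d^x_1$ to $g_x$ to $4$, and the utility of $g_x$ to $d^{\bar x}_1$ to $6$.
\item For the $j$th rule $x\AND y\Rightarrow z$, make $f_j=d^x_{6j-4}$ and $m_j=d^y_{6j-2}$ a couple, and put $h_j=p^z_{6j}$. This hospital values $f_j$ at $7$ and $m_j$ at $1$. Its utility is $1$ to $f_j$ and $6$ to $m_j$.
\end{enumerate}
By the choice of indices, the couples are disjoint and the hospitals $h_j$ are distinct. Also, no $h_j$ is one of the two track hospitals of a married doctor. Each couple is acceptable as a whole to exactly one hospital, namely $g_x$ or $h_j$. At $h_j$, the anchor is ranked between the spouses. So the close pairs are exactly the pairs $(d^x_1,g_x)$.

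Say that $d^x_i$ is in \emph{state} $0$ if she is at $p^x_i$, and in state $1$ if she is at $p^x_{i+1}$. For admissible $\sigma$, let $\mu_\sigma$ place the anchors at their hospitals and all doctors of track $x$ in state $\sigma(x)$. This is a matching. Every track doctor prefers state $0$, which gives the assertion about the order.

\medskip\noindent\emph{Every stable matching has this form.} Let $\mu$ be stable. By Lemma~\ref{lem:close}, there is no claim on a vacancy, and no claim outside the close pairs. We use only these two facts.

Each anchor is outranked by at most one doctor, so she is at her hospital. At the second choice of $f_j$, only the anchor outranks her. So $f_j$ obtains one of her first two choices and is not at $h_j$. It follows that no member of $\mu(p^x_{i+1})$ other than the anchor outranks $d^x_i$. Hence $d^x_i$ does at least as well as $p^x_{i+1}$. Further, $m_j$ is not at $h_j$, since otherwise the single doctor $d^z_{6j}$ would have a claim there. So every track doctor is in state $0$ or $1$.

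Let $i<r$. If $d^x_i$ and $d^x_{i+1}$ were in states $1$ and $0$, then $p^x_{i+1}$ would exceed its capacity. If they were in states $0$ and $1$, then $d^x_{i+1}$ would claim a vacancy there. So all doctors on a track share one state. Track $\bot$ is in state $0$, or else $d^\bot_1$ would claim a vacancy. Opposite tracks are in different states, or else $g_x$ would exceed its capacity or have a claimed vacancy. Hence $\mu=\mu_\sigma$ for an admissible $\sigma$.

\medskip\noindent\emph{Stability of $\mu_\sigma$.} Hospital $h_j$ is full, and its members outrank $m_j$. If $d^x_i$ is in state $1$, then $p^x_i$ is full, and its members outrank her unless $(d^x_i,p^x_i)$ is close. So the only claims are the close pairs $(d^x_1,g_x)$ with $\sigma(x)=1$.

The couple of such a claimant has utility $3+6=9$. If she took $g_x$ and her spouse went elsewhere, it would have at most $5+3=8$. By Remark~\ref{rem}, there is no single block and no split block. There is no team block at $g_x$ either, since the couple is worth $6$ and the current roster at least $7$.

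It remains to consider the couple of the $j$th rule $x\AND y\Rightarrow z$. Its utility at $(h_j,h_j)$ is $7$. Its current utility is $6$ if $\sigma(x)=\sigma(y)=1$, and at least $8$ otherwise. Its value to $h_j$ is $8$, while the current roster is worth $7$ if $\sigma(z)=0$ and $9$ if $\sigma(z)=1$. So this couple blocks exactly when $\sigma$ violates the rule.
\end{proof}

Recall that a join-semilattice is a nonempty partially ordered set in which any two elements have a least upper bound. The Strong Exponential Time Hypothesis \cite{IP} implies that, for every $0<\varepsilon<1$, satisfiability of formulas in conjunctive normal form with $n$ variables cannot be decided in time $(2-\varepsilon)^n$ times a polynomial in their length.

\begin{theorem}\label{thm:sharp}
Consider markets in which every capacity is two.
\begin{enumerate}[(i)]
\item Every finite join-semilattice is isomorphic to the set of stable matchings, ordered by $\succeq$, of a market with additive preferences and no close pair.
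\item For additive preferences, deciding whether a stable matching exists is NP-complete. Under the Strong Exponential Time Hypothesis, it cannot be done in time $(2-\varepsilon)^k$ times a polynomial in the input size, for any $0<\varepsilon<1$.
\item Deciding whether every extension of a partial profile has a stable matching is $\Pi_2^p$-complete, even if the hospitals' preferences are known and additive.
\end{enumerate}
\end{theorem}

\begin{proof}
{[Part (i)]} Let $L$ be the semilattice, and let $X$ be $L$ without its greatest element. If $x,y\in X$ have a common lower bound, then the join of all their common lower bounds is a greatest lower bound $\inf(x,y)\in X$. Take no opposite pairs, and take the following rules for $x,y\in X$:
\[
\begin{array}{ll}
x\AND x\Rightarrow y&\text{if }y\ge x,\\
x\AND y\Rightarrow\inf(x,y)&\text{if $x$ and $y$ have a common lower bound},\\
x\AND y\Rightarrow\bot&\text{if they have none}.
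\end{array}
\]
In a solution, the set of variables with value $1$ is upward closed in $X$, and it has a least element unless it is empty. So it equals $U_a=\{x\in X:x\ge a\}$ for some $a\in L$, where the greatest element of $L$ gives the empty set. Conversely, each $U_a$ satisfies the rules. Since $a\ge b$ if and only if $U_a\subseteq U_b$, Lemma~\ref{lem:sim} gives the result.

\medskip\noindent[Part (ii)] Stability can be checked in polynomial time, so the problem is in NP. Given a formula in conjunctive normal form with $n$ variables, let its $2n$ literals form $n$ opposite pairs. For each clause with literals $\ell_1,\dots,\ell_w$, add new variables $t_1,\dots,t_w$ without opposites, and the rules
\[
\bar\ell_1\AND\bar\ell_1\Rightarrow t_1,\qquad t_{i-1}\AND\bar\ell_i\Rightarrow t_i\quad(2\le i\le w),\qquad t_w\AND t_w\Rightarrow\bot .
\]
If all literals of the clause are false, these rules cannot be met. Otherwise they are met by setting $t_i=1$ exactly when $\ell_1,\dots,\ell_i$ are all false. So a truth assignment extends to a solution if and only if it satisfies the formula. The market of Lemma~\ref{lem:sim} has polynomial size and $k=n$. Both assertions follow.

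\medskip\noindent[Part (iii)] With capacities of two, an extension has polynomial size. So the problem is in $\Pi_2^p$. We reduce from the following $\Pi_2^p$-complete problem \cite{Wr}: given a formula in conjunctive normal form and a set of its variables, called universal, decide whether every truth assignment to the universal variables extends to a satisfying assignment.

Take the market from Part (ii). For each universal variable $x$, write $f=d^x_1$, $m=d^{\bar x}_1$, $g=g_x$, $p=p^x_2$ and $p'=p^{\bar x}_2$. Add a hospital $u$ and its two singles exactly as in Example~\ref{ex2}. Give $f$ and $m$ the rankings of that example, and leave the joint preference of $c=\{f,m\}$ unknown. All other preferences are known.

No close pair is added. At any extension, the argument of Lemma~\ref{lem:sim} shows that neither spouse is at $u$ in a stable matching, for the same reasons that $f_j$ and $m_j$ are not at $h_j$. Hence every stable matching is some $\mu_\sigma$, with each new hospital holding its two singles. The claims at $\mu_\sigma$, and the blocks by the other couples, are as before.

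If $\sigma(x)=0$, then $c$ is at $(g,p')$ and has no claim. It blocks exactly when $(u,u)P_c(g,p')$. If $\sigma(x)=1$, then $c$ is at $(p,g)$, which dominates $(u,u)$. Its only possible blocks are with $(g,p')$ and $(g,\lambda)$, and $p'$ welcomes $\{m\}$. So it blocks exactly when $(g,p')P_c(p,g)$.

As in Example~\ref{ex2}, every joint preference of $c$ therefore permits at least one value of $\sigma(x)$, and for each value some joint preference permits only that one. These preferences can be chosen independently for different universal variables. Hence every extension has a stable matching if and only if every truth assignment to the universal variables extends to a satisfying one.
\end{proof}

\section{Concluding remarks}\label{sec:concl}
Nguyen and Vohra \cite{NV} restore stability with arbitrary couples by changing each capacity by at most two. With team blocks, no bounded change suffices. To see this, enlarge Example 2 of \cite{KRS}. Let a hospital $h$ rank $f$ first, then $N$ singles who want only $h$, and $m$ last, with value $2^{-i}$ for the $i$th doctor. Let $f$ rank $\lambda$ first, let $m$ want only $h$, and let $(h,h)P_c(\lambda,\lambda)$. There is no close pair. So for any capacity between $2$ and $N$, a stable matching would have to fill $h$ with the best singles, and the couple would block it.

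On the other hand, our method extends to larger coalitions around one hospital. Let $h$ block with any set $T$ of outside doctors that it welcomes, provided that each couple contained in $T$ prefers $(h,h)$ to its position, and each other member of $T$ prefers $h$ to hers. Such a block of $\nu$ is also a block of every $\mu\preceq\nu$ with $\mu(h)=\nu(h)$. This is all that we used about team blocks in Lemma~\ref{lem:pivot}. So the fair matchings without such blocks are closed under $\vee$, and the algorithm finds the doctor-optimal one whenever there is any. For additive hospitals the running time stays polynomial, because finding $T$ is a multiple-choice knapsack problem with items of size one and two. By contrast, Hu and Plaxton \cite{HP} show that finding a coalition-stable assignment is NP-hard when couples are inseparable.

In summary, the two special features of the model have different effects. Setwise comparisons can destroy existence, but among fair matchings they leave doctor-optimality and efficient computation intact. It is the tolerance of envy between spouses that makes existence hard to decide. We leave open the complexity of the problem in Theorem~\ref{thm:sharp}(iii) when nothing but the individual rankings is known.

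\end{document}
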